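# Adaptive Private Mean Estimation with the Optimal Constant, and Below the $d/\varepsilon$ Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an $(\varepsilon,\delta)$-differentially private estimator of a $d$-variate sub-Gaussian mean that needs no knowledge of the covariance, runs in time $O(n^3)$, and has squared Mahalanobis error at most $(2\pi+o(1))Bd/(n\varepsilon)^2$. Here $B$ bounds the squared Mahalanobis norms of the centered observations. No private estimator has a smaller constant. Up to polylogarithmic factors at its ends, the guarantee covers the range $d/\varepsilon\ll n\ll d/\varepsilon^2$, provided that $\varepsilon\ge d^{-1/4}$, or that the distribution is symmetric and $\varepsilon\ge d^{-O(1)}$. Below this range the rate changes. For Gaussian data and $\tilde\Omega(d+\sqrt d/\varepsilon)\le n\le d/\varepsilon$, the optimal error is $\exp(\tilde\Theta(d^2/(n\varepsilon)^2))$.

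## 1 Introduction

The risk of the sample mean is known exactly, whatever the covariance of the data. Private estimators of the mean should be held to the same standard.

Let $X_1,\dots,X_n$ be i.i.d. from a distribution $P$ on $\mathbb R^d$ with unknown mean $\mu$ and covariance $\Sigma$. Measure the error of an estimator $\tilde\mu$ by $\mathrm{err}=\|\tilde\mu-\mu\|_\Sigma^2=(\tilde\mu-\mu)^T\Sigma^{-1}(\tilde\mu-\mu)$. For sub-Gaussian $P$ and $n=\tilde\Omega(d/\varepsilon^2)$, Duchi, Haque and Kuditipudi [DHK] give an efficient private estimator with

$$\mathrm{err}\le \tilde O(1)\Big[\frac{d+\log\frac1\delta}{n}+\frac{d^2\log^2\frac1\delta}{n^2\varepsilon^2}\Big].\tag{1}$$

We improve this result in two ways.

First, we replace the logarithms and the unspecified constant by the optimal constant. Suppose that $\max_i\|X_i-\mu\|_\Sigma^2\le B$ with high probability. Here $B=O(d)$ for sub-Gaussian data and $B=(1+o(1))d$ for Gaussian data. Let $d/\varepsilon\ll n\ll d/\varepsilon^2$ and $d\gg1$, where $\ll$ indicates a margin polylogarithmic in $n/\delta$. Our polynomial-time estimator then satisfies

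$$\mathrm{err}\le(2\pi+o(1))\frac{Bd}{n^2\varepsilon^2}.\tag{2}$$

This holds for every sub-Gaussian $P$ if $\varepsilon\ge d^{-1/4}$, and for every symmetric one if $\varepsilon\ge d^{-O(1)}$ (Theorem 2). In the second case, dropping symmetry costs only a constant factor (Corollary 1). The constant $2\pi$ is optimal for each fixed ratio $B/d$ (Theorem 4).

Second, we go below $n=d/\varepsilon$. For Gaussian data, the rate in (1) continues to bound $\log(1+\mathrm{err})$, up to logarithms, down to $n=\tilde\Omega(d+\sqrt d/\varepsilon)$ (Theorem 3). The estimator in this result is not efficient. The exponential growth of its error is unavoidable (Theorem 5), although the error is only polynomial when $\Sigma$ is known.

The main idea behind (2) is to draw the Gaussian noise first, and then to downweight the observations that are aligned with it. If the weights solve Stein's equation for the sign function, the privacy loss is essentially $\pm\varepsilon/2$ per added or removed observation, instead of a Gaussian variable whose tail must be paid for.

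### 1.1 Related work

The closest work besides [DHK] is that of Brown, Hopkins and Smith [BHS]. In polynomial time they obtain error $O(d/n+d^2\log(1/\delta)/(n\varepsilon)^2)$ once $n\gtrsim d\log(1/\delta)/\varepsilon$. Both papers add noise shaped by the empirical covariance, following Brown et al. [BGSUZ]. Anderson et al. [ABMT] decouple $\log(1/\delta)$ from the dimension for Gaussians, but need $n\gtrsim d^2$.

With exponential time, [BGSUZ] obtain a nearly optimal rate for Gaussians, and Liu, Kong and Oh [LKO] treat sub-Gaussian distributions up to logarithms in the error. None of these results identifies the constant, and all need $n\gtrsim d/\varepsilon$. Wei, Bienstock and Polychroniadou [WBP] show that, in high dimensions and for small $\delta$, Gaussian noise is optimal among additive noises. Our mechanism is not additive.

Fingerprinting gives the lower bound $\Omega(d^2/(n\varepsilon)^2)$ [BUV, KMS]. Gaucher et al. [GLSUZ] show that finite Mahalanobis error requires about $d$ observations. This leaves the range $d\ll n\ll d/\varepsilon$, which Theorems 3 and 5 address.

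Several of our tools are borrowed. The nested good subsets in our first filter come from [BHS], and our test follows Dwork and Lei [DL]. The stability of greedy matching is known [VY, BGM], and we use a fractional form of it. Stein's equation is from [S], and half-space mechanisms are familiar from local privacy [AFT]. Theorem 3 uses inverse sensitivity scores [AD] in a choosing mechanism [BNS]. Our lower bounds are score attacks [CWZ], and the triangular group in Theorem 5 is a classical device in minimax theory [JS].

### 1.2 Organization

Section 2 collects preliminaries and Section 3 describes the efficient estimator. Section 4 proves its privacy from three lemmas, whose proofs appear in Sections 7 and 8. Section 5 contains the accuracy results and Section 6 the lower bounds.

## 2 Preliminary definitions and Gaussian inequalities

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. The nuclear norm is $\|\cdot\|_*$, the pseudoinverse is $\dagger$, and $\|Y\|_{(p)}=(\mathbb E|Y|^p)^{1/p}$. A distribution is *$K$-sub-Gaussian* if $\|\langle v,X-\mu\rangle\|_{(p)}\le K\sqrt{p\,v^T\Sigma v}$ for all $v$ and all $p\ge2$.

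Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/n$. Fix $K$, a tolerance $\eta\in(0,1/100]$, and an even integer $R\ge4$. The letter $C$ denotes constants that depend only on $(K,\eta,R)$. We set

$$L=C_0\log(n/\delta),$$

where $C_0=C_0(K,\eta,R)$ is chosen last and large. No constant $C$ depends on $C_0$, so a spare power of $L$ absorbs any of them.

### 2.2 Privacy

Write $Y\approx_{\varepsilon,\delta}Y'$ if $\mathbb P(Y\in O)\le e^\varepsilon\mathbb P(Y'\in O)+\delta$ for all measurable $O$, and likewise with $Y,Y'$ exchanged. An estimator is *$(\varepsilon,\delta)$-private* if its outputs on any two samples that differ in one entry are so related. It may output the failure symbol $\bot$, which has infinite error.

We use post-processing, composition and chaining of these relations freely [DR]. The next lemma restates the two Gaussian lemmas of [DHK, Section 2.3], with part (a) obtained by conditioning.

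**Lemma 1.** *Let $Z'$ be a standard Gaussian vector.*

*(a) If $(Y,Y')$ is independent of $Z'$, $\mathbb P(|Y-Y'|>\rho)\le\beta$, and $2\rho\sqrt L\le\eta$, then $Y+\eta Z'\approx_{2\rho\sqrt L/\eta,\ \beta+e^{-L}}Y'+\eta Z'$.*

*(b) If $\Omega\succ0$ and both $\|\Omega-I\|_*$ and $\|\Omega^{-1}-I\|_*$ are at most $\rho$, then $\Omega^{1/2}Z'\approx_{12\rho L,\ e^{-L}}Z'$.*

### 2.3 Concentration

For a standard Gaussian $G$, a smooth Lipschitz map $f$ between Euclidean spaces, and $p\ge2$, Pisier's inequality [P, Theorem 2.2] gives

$$\|f(G)-\mathbb Ef(G)\|_{(p)}\le C\sqrt p\,\|Df(G)\|_{(p)}.\tag{3}$$

If $P$ is $K$-sub-Gaussian with $\mu=0$ and $\Sigma=I$, and $n\ge d$, then with probability at least $1-Ce^{-d}$ [V, Chapter 4],

$$|\bar X|+\Big\|\frac1n\sum_iX_iX_i^T-I\Big\|_{\rm op}\le C\sqrt{d/n}.\tag{4}$$

## 3 Algorithms

The estimator has two phases. The first computes deterministic weights that change little when one observation changes. The second releases a weighted mean. Like the basic estimator of [DHK], it takes a threshold $B$ as a parameter. Set

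$$\Lambda=L^{8R},\quad k=\frac L\varepsilon,\quad \tau=L^{-2R-6},\quad s_0=\frac1{\varepsilon L^R},\quad \gamma=\frac{B}{(1-3\eta)n},\quad c=\frac{(1-3\eta)\varepsilon}{\sqrt{2\pi}}.$$

We analyze the estimator under the condition

$$B\ge\Lambda,\qquad \frac{\Lambda B}{\varepsilon}\le n\le\frac{B}{\Lambda\varepsilon^2}.\tag{5}$$

It implies $\varepsilon\le\Lambda^{-2}$, $\gamma\le2\varepsilon/\Lambda$, $\gamma^{-1/2}\le s_0$ and $\max\{1/k,1/B\}\le\tau$. Note also that $k\sqrt\tau=s_0/L^2$.

### 3.1 Stable weights

Let $\tilde x_j=(1,x_j)$ and $M(v)=\sum_jv_j\tilde x_j\tilde x_j^T$. Call $S\subset[n]$ *$t$-good* if $t\tilde x_j\tilde x_j^T\preceq M(1_S)$ for all $j\in S$. Unions of $t$-good sets are $t$-good. The largest one is found by repeatedly deleting a point that violates the inequality. Put $A=1/((1-2\eta)\gamma)$ and $Q=\lfloor\eta/(2\gamma)\rfloor$.

**Algorithm 1 (FILTER).** Input: $x_1,\dots,x_n$.

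1. *Leverage.* Let $q_j$ be the least $q\in\{0,\dots,Q-1\}$ such that $j$ lies in an $(A-q)$-good set, or $Q$ if there is none. Set $a_j=1-n^{q_j/Q-1}$. If $n-\|a\|_1>2k$, return $\nu=0$. Otherwise set
$$m=\frac{\sum_ja_jx_j}{\|a\|_1},\qquad H=\sum_ja_j(x_j-m)(x_j-m)^T,$$
and let $u_j=(\gamma H)^{\dagger/2}(x_j-m)$ and $\rho_{jl}=\langle u_j,u_l\rangle$.

2. *Coherence.* Start from $\omega=a$. For each pair $j<l$ in lexicographic order, subtract $\lambda_{jl}\min\{\omega_j,\omega_l\}$ from both $\omega_j$ and $\omega_l$, where $\lambda_{jl}=n^{2\min\{|\rho_{jl}|/\tau,\,2\}-4}$.

3. *Tensor scores.* Let $\phi_r(\rho)=\rho$ for $r<R$ and $\phi_R(\rho)=|\rho|$. Set
$$s_j=\max_{r\in\{2,4,\dots,R\}}\Big|\sum_l\omega_l\phi_r(\rho_{jl})u_l^{\otimes r}\Big|,\qquad \pi_j=n^{\min\{s_j/s_0,\,2\}-2}.$$
Return $m$, $H$, the $u_j$, and the weights $\nu_j=(1-\pi_j)\omega_j$.

We will use one fact about step 1 repeatedly. Let $v,v'\ge0$ satisfy $\|(v-v')_+\|_1\le h<t$. Then

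$$t\tilde x_j\tilde x_j^T\preceq M(v)\text{ on }\operatorname{supp}v\quad\Longrightarrow\quad(t-h)\tilde x_j\tilde x_j^T\preceq M(v')\text{ on }\operatorname{supp}v,\tag{6}$$

because $M(v')\succeq(1-h/t)M(v)$.

The set $\operatorname{supp}a$ is $(A-Q)$-good, and $2k+3\le Q$. So if step 1 does not stop, (6) gives $(A-2Q)\tilde x_j\tilde x_j^T\preceq M(a)$ on $\operatorname{supp}a$. Test this inequality on the vectors $(-\langle y,m\rangle,y)$ and use $A-2Q\ge1/((1-\eta)\gamma)$. It yields

$$x_j-m\in\mathrm{Col}(H),\qquad|u_j|^2\le1-\eta.\tag{7}$$

### 3.2 The private mean estimation algorithm

Define

$$W(t)=\sqrt{1+\eta^2}\int_0^{1/\eta}\frac{e^{-y^2t^2/2}}{1+y^2}\,dy.$$

This function is even, and it and its first $R$ derivatives are bounded by $C$. For $t\sim\mathsf N(0,1)$ we have $\mathbb EW(t)=\sqrt{1+\eta^2}\int_0^{1/\eta}(1+y^2)^{-3/2}dy=1$. Differentiating under the integral gives its key property:

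$$|tW(t)-W'(t)|=\sqrt{1+\eta^2}\int_0^{|t|/\eta}e^{-y^2/2}dy\le\sqrt{\pi(1+\eta^2)/2}.\tag{8}$$

**Algorithm 2 (STEINMEAN).** Input: $x_1,\dots,x_n$.

1. Run FILTER. Return $\bot$ if $\nu=0$ or if $\min\{n-\|\nu\|_1,k\}+\mathsf{Lap}(3/(\eta\varepsilon))>k/2$.
2. Draw independent standard Gaussians $Z,Z'\in\mathbb R^d$ and $\xi\in\mathbb R^n$. For $j\in\operatorname{supp}\nu$ set $t_j=\langle Z,u_j\rangle+\sqrt{1-|u_j|^2}\,\xi_j$.
3. Return
$$\tilde\mu=m+\frac1n\sum_j\nu_jW(t_j)(x_j-m)+\frac{(\gamma H)^{1/2}}{nc}(Z+\eta Z').\tag{9}$$

The law of the output is affine equivariant. Indeed, an injective affine map of the data leaves all weights unchanged and applies a common isometry to the $u_j$.

For $d\le n$ the cost is $O(n^3)$ operations in exact real arithmetic, counting evaluations of $W$ and of elementary functions as operations. The largest good sets are nested, so finding all of them takes at most $n$ deletions, each a rank-one update of the $n\times n$ leverage matrix. The scores take $R/2$ matrix products, since $|\sum_l\alpha_lu_l^{\otimes r}|^2=\sum_{j,l}\alpha_j\alpha_l\rho_{jl}^r$.

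For the analysis, write $G=(Z,\xi)$ and $\bar u_j=(u_j,\sqrt{1-|u_j|^2}\,\mathbf e_j)$. Then $t_j=\langle G,\bar u_j\rangle$, $|\bar u_j|=1$, and $\langle\bar u_j,\bar u_l\rangle=\rho_{jl}$ for $j\ne l$. The next lemma explains the tensor scores. In it, $\mathbb Ef$ denotes the expectation under $\mathsf N(0,1)$.

**Lemma 2.** *For $f\in\{W,W'\}$ and any real vector $\alpha$,*

$$\Big\|\sum_l\alpha_l(f(t_l)-\mathbb Ef)u_l\Big\|_{(L)}\le CL^{R/2}\Big(|\alpha|+\Big|\sum_l|\alpha_l|u_l^{\otimes R}\Big|+\sum_{r=2}^{R-1}|\mathbb Ef^{(r-1)}|\,\Big|\sum_l\alpha_lu_l^{\otimes r}\Big|\Big).$$

*Proof.* Let $Y_r=\sum_l\alpha_lf^{(r-1)}(t_l)\bar u_l^{\otimes r}$, so that $DY_r=Y_{r+1}$. The left side is at most $\|Y_1-\mathbb EY_1\|_{(L)}$. By (3),

$$\|Y_r-\mathbb EY_r\|_{(L)}\le C\sqrt L\,\|Y_{r+1}\|_{(L)},\qquad\mathbb EY_r=\mathbb Ef^{(r-1)}\sum_l\alpha_l\bar u_l^{\otimes r}.$$

Iterate this for $r=1,\dots,R-1$. Since $R$ is even, $|Y_R|^2\le C\sum_{j,l}|\alpha_j\alpha_l|\langle\bar u_j,\bar u_l\rangle^R$ pointwise. Finally, replacing $\bar u_l$ by $u_l$ changes each squared tensor norm by at most $|\alpha|^2$. ∎

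## 4 Main privacy result

Let $x,x'$ differ at index $i$, and mark by primes the quantities computed from $x'$. Pool the two samples into one list of $n+1$ points, with $x_i'$ directly after $x_i$, and extend all weights by zero. Let $J=\operatorname{supp}a\cup\operatorname{supp}a'$. The formulas of Algorithm 1 define $u_j,\rho_{jl},\lambda_{jl},s_j,\pi_j$ and their primed versions for all $j,l\in J$.

**Lemma 3 (Stability).** *Assume (5) and $n-\|\nu\|_1\le k$. Then neither run of FILTER stops in step 1, and the following conditions hold.*

*(C.i) Both runs satisfy (7) for all $j\in J$. Hence $m+\mathrm{Col}(H)$ and $m'+\mathrm{Col}(H')$ both equal the affine hull of $\{x_j\}_{j\in J}$. Choose coordinates on this hull in which $m=0$ and $\gamma H=I$, and put $b=m'$, $\Omega=\gamma H'$ and $E=\Omega^{-1}-I$. Then $|b|\le6/n$ and $\|\Omega-I\|_*,\|E\|_*\le5\gamma$.*

*(C.ii) Each of $\|a-a'\|_1$, $\|\omega-\omega'\|_1$ and $\|\nu-\nu'\|_1$ is at most $2+\eta$.*

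*(C.iii) If $j\ne l$ both lie in $\operatorname{supp}\omega$, or both in $\operatorname{supp}\omega'$, then $|\rho_{jl}|\le3\tau$.*

*(C.iv) If $j\in\operatorname{supp}\nu\cup\operatorname{supp}\nu'$, then $s_j\le3s_0$.*

By equivariance we may work in the coordinates of (C.i). There $x_j=u_j$ and $u_j'=\Omega^{-1/2}(u_j-b)$. For a weight vector $v$ define

$$F_v(G)=Z+c\sum_{j\in J}v_jW(\langle G,\bar u_j\rangle)u_j.$$

The vector (9) then satisfies $nc\tilde\mu=F_\nu(G)+\eta Z'$. We pass from it to $nc\tilde\mu'$ in two steps, both under the hypotheses of Lemma 3.

**Lemma 4 (Changing the weights).** *With $\varepsilon_1=(1-2\eta)\varepsilon+C\varepsilon/\sqrt L$, we have $F_\nu(G)+\eta Z'\approx_{\varepsilon_1,\,Ce^{-L}}F_{\nu'}(G)+\eta Z'$.*

**Lemma 5 (Changing the center and covariance).** *With $\varepsilon_2=C\varepsilon/\sqrt L$, we have $F_{\nu'}(G)+\eta Z'\approx_{\varepsilon_2,\,Ce^{-L}}nc\tilde\mu'$.*

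**Theorem 1.** *Under (5), STEINMEAN is $(\varepsilon,\delta)$-differentially private on all of $(\mathbb R^d)^n$.*

*Proof.* Suppose first that $n-\|\nu\|_1$ and $n-\|\nu'\|_1$ both exceed $k$. Then both runs return $\bot$ except with probability $e^{-\eta L/6}\le\delta$.

Otherwise we may assume $n-\|\nu\|_1\le k$. By (C.ii), both weight vectors are nonzero and the two test statistics differ by at most $3$. The test therefore costs $(\eta\varepsilon,0)$. Its noise is independent of (9), so Lemmas 4 and 5 give a total cost of $((1-\eta)\varepsilon+C\varepsilon/\sqrt L,\ Ce^{-L})$. This is within $(\varepsilon,\delta)$ for large $C_0$. ∎

## 5 Accuracy analysis

### 5.1 Accuracy of STEINMEAN

**Assumption 1.** $P$ is $K$-sub-Gaussian, $d\le B\le Ld$, and $\max_i\|X_i-\mu\|^2_\Sigma\le B$ with probability at least $1-\beta$.

If $\Sigma$ is singular, equivariance lets us read $d$ as its rank.

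**Example 1.** Let $d\ge L$ and $\beta=\delta$. A covering argument shows that every $K$-sub-Gaussian $P$ satisfies Assumption 1 with $B=Cd$. For Gaussian $P$, the $\chi^2$ tail bound allows $B=d+C\sqrt{dL}$.

**Theorem 2.** *Let (5) and Assumption 1 hold. Suppose that either*

*(a) $n\le d^{5/4}/(\varepsilon\sqrt\Lambda)$, which follows from (5) when $\varepsilon\ge d^{-1/4}$; or*

*(b) $X-\mu$ and $\mu-X$ have the same law, and $n\le d^{R/2}$.*

*Then with probability at least $1-\beta-\delta$, the output of STEINMEAN satisfies*

$$\|\tilde\mu-\mu\|_\Sigma^2\le(1+10\eta)\frac{2\pi Bd}{n^2\varepsilon^2}.$$

*Proof.* We may take $\mu=0$ and $\Sigma=I$. Note that $d\ge\Lambda/L$ and $d/n\le1/\Lambda$. We work on the event that $\max_i|X_i|^2\le B$ and that (4) holds for the sample and for each leave-one-out sample. The failures of (4), and all other events excluded below, have total probability at most $Cn^2e^{-L}+e^{-\eta L/7}\le\delta$.

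*Leverage.* Let $\hat S=\frac1n\sum_j(X_j-\bar X)(X_j-\bar X)^T$. The leverage of $\tilde x_j$ in the full sample is

$$\frac{1+\|X_j-\bar X\|^2_{\hat S}}{n}\le\frac{(1+\eta)B}n\le\frac1A.$$

Thus $a_j=1-1/n$ for all $j$, $m=\bar X$, and $\sum_ju_j=0$. Put $w_j=X_j/\sqrt B$ and $\Gamma=\gamma H/B$. Then

$$I\preceq\Gamma\preceq\frac{1+C/L}{1-3\eta}I,\qquad|\bar w|\le\frac C{\sqrt n},\qquad u_j=\Gamma^{-1/2}(w_j-\bar w).$$

*Coherence.* Let $v_j=\Gamma^{-1/2}u_j$, so that $|v_j|\le1$ and $\rho_{jl}=\langle v_j,w_l-\bar w\rangle$. Let $\bar X_{-j}$ and $H_{-j}$ be the mean and the centered scatter matrix of the observations other than $X_j$. By the Sherman–Morrison formula, $v_j$ equals $B^{-1/2}nH_{-j}^{-1}(X_j-\bar X_{-j})$ times a scalar in $[0,1]$. Here $\|nH_{-j}^{-1}\|_{\rm op}\le2$ and $|\bar X_{-j}|\le1$.

For a fixed linear map $\mathcal A$, Minkowski's inequality over its rows gives $\|\mathcal AX_j\|_{(L)}\le K\sqrt L|\mathcal A|$. Now condition on the other observations. For any linear map $\mathcal A$ that they determine, Markov's inequality gives

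$$|\mathcal Av_j|\le C\sqrt{L/B}\,|\mathcal A|\tag{10}$$

outside an event of probability $e^{-L}$. Taking $\mathcal A=w_l^T$ shows that $|\rho_{jl}|\le C\sqrt{L/B}\le\tau$ for all $j\neq l$. Hence $\lambda_{jl}\le n^{-2}$, and step 2 removes total weight at most $1$.

*Tensor scores.* Let $T_r=\sum_lu_l^{\otimes r}$ and $\Xi^2=L^{R/2}B/(\Lambda\varepsilon^2)$, so that $\Xi^2\ge L^{R/2}n$. We claim that

$$n\max_j\sum_l\rho_{jl}^R\le C\Xi^2,\qquad|T_r|\le C\Xi\quad(r=3,5,\dots,R-1).\tag{11}$$

Since $\sum_l\rho_{jl}^2\le2n/B$, for $3\le r\le R$ we have

$$\sum_l|\rho_{jl}|^r\le1+CL^{r/2-1}n/d^{r/2}.$$

In case (a), this bound with $r=3$ proves both parts of (11), because $|T_r|^2\le\sum_{j,l}|\rho_{jl}|^3$ and $n^2/d^{3/2}\le B/(\Lambda\varepsilon^2)$.

In case (b), the bound with $r=R$ proves the first part. For odd $r$, the tensors $w_l^{\otimes r}$ are independent and symmetric. Inserting random signs and applying Khintchine's inequality gives $|\sum_lw_l^{\otimes r}|\le C\sqrt{nL}$ outside probability $e^{-L}$. Centering changes this sum by at most $Cn|\bar w|\le C\sqrt n$, and $\Gamma^{-1/2}$ is a contraction. This proves (11).

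By the first part of (11), the square of the $r=R$ term of $s_j$ is at most

$$\sum_{l,l'}|\rho_{jl}\rho_{jl'}|\rho_{ll'}^R\le\Big(\sum_l\rho_{jl}^2\Big)\max_l\sum_{l'}\rho_{ll'}^R\le C\Xi^2/B.$$

For even $r<R$, view $U=\sum_l(w_l-\bar w)^{\otimes(r+1)}$ as a linear map in one argument. Since $\|\mathbf 1-\omega\|_1\le2$, the $r$th term of $s_j$ is at most $2+|Uv_j|$. Moreover $|U|\le C|T_{r+1}|\le C\Xi$. The tensor $U$ is within $C$ of $\sum_{l\ne j}(w_l-\bar w+w_j/n)^{\otimes(r+1)}$, which does not involve $X_j$. So (10) gives $s_j\le C+C\sqrt{L/B}\,\Xi\le s_0$.

Step 3 therefore removes weight at most $1$, and $\|\mathbf 1-\nu\|_1\le3$. The test passes except with probability $e^{-\eta L/7}$.

*The release.* We have

$$\tilde\mu-\bar X=\frac{\sqrt B\,\Gamma^{1/2}}{nc}\Big(Z+\eta Z'+c\sum_j\nu_jW(t_j)u_j\Big).$$

Apply Lemma 2 with $f=W$ and $\alpha=\mathbf 1$. Only odd $r$ contribute to its last sum, since $W$ is even. Together with (11) and $\sum_ju_j=0$, it shows that outside probability $e^{-L}$,

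$$c\Big|\sum_j\nu_jW(t_j)u_j\Big|\le C\varepsilon L^{R/2}\Xi\le\sqrt d/L.$$

Gaussian concentration gives $|Z+\eta Z'|\le\sqrt{1+\eta^2}(\sqrt d+\sqrt{2L})$. By (4) and (5), $|\bar X|^2\le CBd/(\Lambda n^2\varepsilon^2)$. Combining these bounds,

$$|\tilde\mu|^2\le\frac{(1+C/L)(1+\eta^2)}{(1-3\eta)^3}\cdot\frac{2\pi Bd}{n^2\varepsilon^2}\le(1+10\eta)\frac{2\pi Bd}{n^2\varepsilon^2}.\qquad∎$$

A different weight function removes the need for symmetry, at the price of a constant.

**Corollary 1.** *Let (5) and Assumption 1 hold, with $n\le d^{R/2}$. An $(\varepsilon,\delta)$-private estimator running in time $O(n^3)$ has $\mathrm{err}\le CBd/(n\varepsilon)^2$ with probability at least $1-\beta-\delta$.*

*Proof.* Take $W(t)=p(t)e^{-t^2}$, where $p$ is a polynomial of degree less than $R$ chosen so that $\mathbb EW=1$ and $\mathbb EW^{(r)}=0$ for $1\le r<R$. Such a $p$ exists. Indeed, $\mathbb EW^{(r)}$ is the inner product of $p$ with the $r$th Hermite polynomial under the positive weight $e^{-3t^2/2}/\sqrt{2\pi}$.

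Set $c=\varepsilon/(3\sup_t|tW(t)-W'(t)|)$, and keep only $r=R$ in the scores. The last sum in Lemma 2 now vanishes. The proofs of Theorems 1 and 2 then apply with this $c$, and the second part of (11) is no longer needed. That part was the only use of symmetry. ∎

### 5.2 Estimation from fewer than $d/\varepsilon$ observations

Our second estimator releases one coordinate at a time. Each is a private least squares prediction, made at the coordinates already released.

**Theorem 3.** *Let $n\ge L^3(d+\sqrt d/\varepsilon)$. There is an $(\varepsilon,\delta)$-private estimator such that, for every Gaussian $P$ with nonsingular covariance, with probability at least $1-\delta$,*

$$\log(1+\mathrm{err})\le L^9\Big(\frac dn+\frac{d^2}{n^2\varepsilon^2}\Big).$$

*Proof.* Put

$$\varepsilon_0=\frac{\varepsilon}{3\sqrt{dL}},\qquad h=\Big\lceil\frac{12L}{\varepsilon_0}\Big\rceil,\qquad\lambda=L^5\Big(\frac1n+\frac{h^2}{n^2}\Big),\qquad V_t=(1+\lambda)^t.$$

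*The estimator.* At step $t=1,\dots,d$, let $z=(1,\tilde\mu_1,\dots,\tilde\mu_{t-1})$. Regress $y=(x_{it})_{i\le n}$ on the matrix $\mathbf X$ with rows $(1,x_{i1},\dots,x_{i,t-1})$. Let $r$ be the residual vector and $\hat\sigma^2=|r|^2/n$. The prediction at $z$ is $\hat y=\langle\alpha,y\rangle$, where $\alpha=\mathbf X(\mathbf X^T\mathbf X)^{-1}z$. Call a sample *regular* if:

- (i) the Gram matrix of $[\mathbf X,y]$ is nonsingular, and deleting any $2h$ rows leaves at least half of it in the semidefinite order;
- (ii) $\|r\|_\infty\le L\hat\sigma$;
- (iii) $\|\alpha\|_\infty\le L\sqrt{V_{t-1}}/n$.

Delete a set $T$ of at most $2h$ rows from a regular sample. By (i), the residual sum of squares drops by a factor of at most $2$, and the hat matrix $\Pi$ satisfies $\|\Pi_{TT}\|_{\rm op}\le1/2$. By Woodbury's formula, $\hat y$ changes by

$$|\alpha_T^T(I-\Pi_{TT})^{-1}r_T|\le\Delta\hat\sigma,\qquad\Delta=4hL^2\sqrt{V_{t-1}}/n.$$

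Consider two regular samples within Hamming distance $2h$, and compare each with their common part. Their values of $\hat\sigma$ agree to a factor $\sqrt2$, and their predictions agree to within $3\Delta\hat\sigma$.

For a regular sample, let $F$ be $\hat y$ rounded down to a multiple of $\Delta2^{\lfloor\log_2\hat\sigma\rfloor}$. Then $F$ takes at most $14$ values on any Hamming ball of radius $h$. Give each value $o$ the score $q_o=(h-\mathrm{dist}(x,F^{-1}(o)))_+$, and give $\bot$ the score $h/2$. Draw $\tilde\mu_t$ among the candidates of positive score, with probability proportional to $e^{\varepsilon_0q_o/2}$. Stop if $\bot$ is drawn.

*Privacy.* For adjacent samples, the exponential mechanism on the union of their candidate lists gives $(\varepsilon_0,0)$-close laws, since scores change by at most $1$. The added candidates have total probability at most $14e^{-\varepsilon_0h/4}\le14e^{-3L}$. Each step is thus $(\varepsilon_0,e^{-2L})$-private. By advanced composition [DR, Theorem 3.20], the whole transcript is $(\varepsilon,2e^{-L})$-private.

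*Accuracy.* Write $X_i=\mu+\mathbf CG_i$ and $\tilde\mu=\mu+\mathbf Ce$, where $\mathbf C$ is the lower triangular Cholesky factor of $\Sigma$. Let $e_{<t}=(1,e_1,\dots,e_{t-1})$ and $g_i=(1,G_{i1},\dots,G_{i,t-1})$. With $\sigma=\mathbf C_{tt}$ and the population regression vector $\theta$,

$$y=\mathbf X\theta+\sigma G_{\cdot t},\qquad\tilde\mu_t=\langle\theta,z\rangle+\sigma e_t.$$

We show by induction that $|e_{<t}|^2\le V_{t-1}$, excluding probability $Cne^{-L}$ at each step.

Condition (i) follows from Gaussian singular value bounds and a union bound over $T$, as $n\ge C(d+h\log n+L)$. Since $r=\sigma(I-\Pi)G_{\cdot t}$, we also get $\sigma/2\le\hat\sigma\le2\sigma$ and (ii).

For (iii), Sherman–Morrison gives $|\alpha_i|\le|g_i^T(\sum_{l\ne i}g_lg_l^T)^{-1}e_{<t}|$. Suppose $e_{<t}$ were computed with $X_i$ replaced by an independent copy. It would then be independent of $g_i$, and the right side would exceed $L|e_{<t}|/n$ with probability at most $Ce^{-L}$. By privacy, the same holds for the actual $e_{<t}$ with a larger $C$. The inductive hypothesis now gives (iii).

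So the sample is regular and some candidate has score $h$. Outside probability $e^{-3L}$ the step does not draw $\bot$, and then $|\tilde\mu_t-\hat y|\le5\Delta\hat\sigma$. The vector $\alpha$ depends on the data only through earlier coordinates, so it is independent of $G_{\cdot t}$. Hence $|\hat y-\langle\theta,z\rangle|=\sigma|\langle\alpha,G_{\cdot t}\rangle|\le C\sigma\sqrt L|\alpha|$. Altogether,

$$e_t^2\le CL^3V_{t-1}/n+C\Delta^2\le\lambda V_{t-1}.$$

This closes the induction. Thus $\log(1+|e|^2)\le d\lambda$, and $h^2\le CdL^3/\varepsilon^2$ gives the claim. ∎

## 6 Lower bounds

Both proofs use the following consequence of privacy. For an $(\varepsilon,\delta)$-private $\mathcal M$, adjacent $x,x'$, and $\psi\ge0$,

$$\mathbb E\psi(\mathcal M(x))\le e^\varepsilon\mathbb E\psi(\mathcal M(x'))+\delta\sup\psi.\tag{12}$$

All test functions below are set to zero at $\bot$.

### 6.1 The constant

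Fix $p\in(0,1]$. Let $P_\theta$ be the law of $\zeta(\theta+G)$, where $\zeta\sim\mathsf{Bernoulli}(p)$ and $G\sim\mathsf N(0,I_d)$ are independent. For $p=1$ this is $\mathsf N(\theta,I_d)$.

**Theorem 4.** *Let $\theta\sim\mathsf N(0,\sigma^2I_d)$ and $\alpha=\sqrt{2\pi}\,d/(np(e^\varepsilon-1))$. Every $(\varepsilon,\delta)$-private $\hat\theta$ based on $n$ draws from $P_\theta$ satisfies*

$$\mathbb P\big(|\hat\theta-\theta|\le(1-\eta)\alpha\big)\le\frac1{\eta^2d}+\frac{6\delta\sqrt d}{\eta\varepsilon}+\frac{\alpha}{\eta\sigma\sqrt d}.$$

*Proof.* Let $e=\hat\theta-\theta$, $g=\min\{1,(\alpha-|e|)_+/(\eta\alpha)\}$ and $f(e)=ge$. Then $|f|\le\alpha$ and $\operatorname{div}f\ge dg-1/\eta$. Integrate by parts in $\theta$, holding the data and $\hat\theta$ fixed:

$$\mathbb E\operatorname{div}f(e)=\sum_i\mathbb E\,\zeta_i\langle f(e),G_i\rangle-\sigma^{-2}\mathbb E\langle f(e),\theta\rangle.$$

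Fix $i$, and let $I_\pm=\mathbb E[\langle f(e),G_i\rangle_\pm\mid\zeta_i=1]$. Reflecting $G_i$ preserves its law and changes one observation. So (12) gives $I_+\le e^\varepsilon I_-+\delta\alpha\sqrt d$. Replacing $X_i$ by a fresh draw from $P_\theta$ preserves the law of $e$ and makes it independent of $(\zeta_i,G_i)$. So (12) also gives $I_+\le e^\varepsilon\mathbb E|f(e)|/\sqrt{2\pi}+\delta\alpha\sqrt d$. Therefore

$$I_+-I_-\le(e^\varepsilon-1)\frac{\mathbb E|f(e)|}{\sqrt{2\pi}}+2\delta\alpha\sqrt d.$$

Multiply by $p$, sum over $i$, and rearrange:

$$d\,\mathbb E\Big[g\Big(1-\frac{|e|}\alpha\Big)\Big]\le\frac1\eta+2np\delta\alpha\sqrt d+\frac{\alpha\sqrt d}\sigma.$$

The integrand is nonnegative, and it is at least $\eta$ when $|e|\le(1-\eta)\alpha$. Finally, $2np\alpha\le6d/\varepsilon$. ∎

To compare this with (2), let $d\to\infty$ under (5) with $p$ fixed. Then $\alpha\to0$, and we take $\sigma^2=\alpha/d$. The bound of the theorem tends to zero, and $|\theta|\to0$ in probability.

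The law $P_\theta$ has mean $p\theta$ and covariance $pI+p(1-p)\theta\theta^T$. It satisfies Assumption 1 with $K=O(p^{-1/2})$ and $B=(1+o(1))d/p$. Applying the theorem to $\hat\theta=\tilde\mu/p$ for each fixed $\eta$ gives

$$\mathrm{err}\ge(1-o(1))p\alpha^2=(2\pi-o(1))\frac{Bd}{n^2\varepsilon^2}$$

with probability tending to one.

### 6.2 The sample size

**Theorem 5.** *Let $t=\frac1{50}\min\{d,\,d^2/(n\varepsilon)^2\}$. For every $(\varepsilon,\delta)$-private estimator there is a Gaussian $P$ with nonsingular covariance such that*

$$\mathbb P\big(\log(1+\mathrm{err})\le t\big)\le\frac4{dt}+\frac{2d\delta}\varepsilon.$$

*Proof.* Let $T$ be a unit lower triangular matrix indexed by $0,\dots,d$, with independent entries $T_{jq}\sim\mathsf N(0,\sigma^{2(j-q)})$ for $q<j$. We will let $\sigma\to\infty$. Define the data by $T(1,X_i)=(1,G_i)$ with $G_i\sim\mathsf N(0,I_d)$, and define $e$ by $T(1,\tilde\mu)=(1,e)$. Given $T$, the data are Gaussian and $\mathrm{err}=|e|^2$. Write $e_0=G_{i0}=1$.

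Let $S_j=\sum_{l=0}^je_l^2$, $r_j=e_j^2/S_j$ and $\ell=\log S_d$. Since $r_j\le\log(S_j/S_{j-1})$, we have $\sum_{j\ge1}r_j\le\ell$. For $0\le l<j\le d$ define

$$f_{jl}(e)=g\,\frac{e_je_l}{S_j},\qquad g=\min\{1,(2-\ell/t)_+\}.$$

Then $\sum_{l<j}f_{jl}^2=g^2\sum_jr_j(1-r_j)\le2tg^2$. Differentiating gives

$$\sum_{l<j}e_l\,\partial_jf_{jl}\ge g\sum_{j=1}^d(1-r_j)(1-2r_j)-\frac2t\ge(d-6t)g-\frac2t.\tag{13}$$

The vector field $D_{jl}=\sum_{q\le l}T_{lq}\,\partial/\partial T_{jq}$ adds row $l$ of $T$ to row $j$, and it is divergence free. With the data and $\tilde\mu$ fixed, it moves $e_j$ at rate $e_l$ and $G_{ij}$ at rate $G_{il}$, and it fixes the other coordinates. The derivative of the log prior along it has expected absolute value at most $d/\sigma$. Since $\det T=1$, integration by parts in $T$ gives

$$\mathbb E\sum_{l<j}e_l\,\partial_jf_{jl}=\sum_i\mathbb E\,\psi(e,G_i)+o(1),\qquad\psi(e,G)=\sum_{l<j}f_{jl}(e)G_jG_l.\tag{14}$$

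Let $e'$ be the error after $X_i$ is resampled. The monomials $G_jG_l$ are centered and orthonormal. Hence the positive and negative parts of $\psi(e',G_i)$ have the same expectation, which is at most $\frac12\sqrt{2t}\,\mathbb Eg$. Also $|\psi(\cdot,G)|\le\sqrt{2t}(1+|G|^2)$. Applying (12) to each part,

$$\mathbb E\,\psi(e,G_i)\le\sinh(\varepsilon)\sqrt{2t}\,\mathbb Eg+2\delta\sqrt{2t}(d+1).$$

Now use $6t\le0.12d$, $\sqrt{2t}\le d/(5n\varepsilon)$ and $\sinh\varepsilon\le1.2\varepsilon$. From (13) and (14),

$$0.64\,d\,\mathbb Eg\le\frac2t+\frac{d^2\delta}\varepsilon+o(1).$$

Since $\mathbb P(\ell\le t)\le\mathbb Eg$, for large $\sigma$ some $T$ has the stated property. ∎

Let $\mathfrak M$ be the infimum of the errors that a private estimator can guarantee, with probability $1/2$, for all Gaussians with nonsingular covariance.

**Corollary 2.** *Fix $a,b>0$. Let $d\to\infty$ with $n=\lceil d^a\rceil$, $\varepsilon=d^{-b}$, $\delta\le1/n$, $\delta=o(\varepsilon/d)$ and $\log(1/\delta)=d^{o(1)}$. Then*

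$$\mathfrak M=\begin{cases}\exp\big(d^{2+o(1)}/(n\varepsilon)^2\big)&\text{if }\max\{1,\tfrac12+b\}<a<1+b,\\ (2\pi+o(1))\,d^2/(n\varepsilon)^2&\text{if }1+b<a<1+2b,\\ (1+o(1))\,d/n&\text{if }a>1+2b.\end{cases}$$

*Proof.* The first case is Theorems 3 and 5. The second is Theorem 4 with $p=1$, together with Theorems 1 and 2(b) with $R>2a$ and arbitrarily small $\eta$. The third was already known: the estimator of [DHK] is then within $o(\sqrt{d/n})$ of the sample mean, which is minimax. ∎

## 7 Proofs for stable weights

We prove Lemma 3 one step of FILTER at a time. By hypothesis, each step of the run on $x$ removes weight at most $k$.

### 7.1 Leverage

By (6), if $S$ is $t$-good for one sample, then $S\setminus\{i\}$ is $(t-1)$-good for both. So $|q_j-q_j'|\le1$ for every common point $j$, and $|a_j-a_j'|\le(n^{1/Q}-1)(1-a_j)$. Summing,

$$\|a-a'\|_1\le2+C\gamma Lk\le2+C/L.$$

In particular, the run on $x'$ does not stop.

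Apply (6) with $v$ the indicator of $\operatorname{supp}a$ or of $\operatorname{supp}a'$, with $v'\in\{a,a'\}$, and with $h=2k+3\le Q$. This gives (7) on all of $J$ for both runs. In the coordinates of (C.i),

$$b=\frac{\sum_j(a_j'-a_j)u_j}{\|a'\|_1},\qquad\Omega-I=\gamma\sum_j(a_j'-a_j)u_ju_j^T-\gamma\|a'\|_1bb^T.$$

Thus $|b|\le6/n$ and $\|\Omega-I\|_*\le4\gamma$, which proves (C.i). We record two consequences. For $0\le v\le\max\{a,a'\}$ and $j,l\in J$,

$$\sum_lv_lu_lu_l^T\preceq\frac2\gamma I,\qquad|\rho_{jl}'-\rho_{jl}-u_j^TEu_l|\le\frac Cn.\tag{15}$$

### 7.2 Coherence

Both runs can be viewed as processing all pairs in $J$ in the same order, since a pair with a zero weight is left unchanged. By (15), $|\rho_{jl}'-\rho_{jl}|\le C\gamma$, and so $|\lambda_{jl}'/\lambda_{jl}-1|\le CL\gamma/\tau$.

For fixed $\lambda\in[0,1]$, the update of a pair is continuous and piecewise linear, and each column of its Jacobian has $\ell_1$ norm one. It is therefore nonexpansive in $\ell_1$. Hence each pair increases $\|\omega-\omega'\|_1$ by at most $CL\gamma/\tau$ times the weight that it removes in the run on $x$. Summing,

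$$\|\omega-\omega'\|_1\le\|a-a'\|_1+CL\gamma k/\tau\le2+C/L.$$

If $|\rho_{jl}|\ge2\tau$, then $\lambda_{jl}=1$ and one of $\omega_j,\omega_l$ becomes zero. The same holds in the primed run. Since $C\gamma\le\tau$, this proves (C.iii).

Now let $0\le v\le\omega$ or $0\le v\le\omega'$, and let $|y|\le1$. Then (C.iii) gives

$$\Big(\sum_jv_j|\langle u_j,y\rangle|\Big)^2\le\max_{\pm}\Big|\sum_j\pm v_ju_j\Big|^2\le\|v\|_1+3\tau\|v\|_1^2.\tag{16}$$

For $v=\omega-\nu$, the right side is at most $4k^2\tau$.

### 7.3 Tensor scores

Fix $j\in J$ and $r$, and let $U=\sum_l\omega_l'\phi_r(\rho_{jl}')(u_l-b)^{\otimes r}$. The $r$th tensor in $s_j'$ is $(\Omega^{-1/2})^{\otimes r}U$, so its norm is within a factor $1\pm C\gamma$ of $|U|$. The difference between $U$ and the $r$th tensor in $s_j$ is

$$\sum_l\omega_l'\phi_r(\rho_{jl}')\big[(u_l-b)^{\otimes r}-u_l^{\otimes r}\big]+\sum_l\omega_l'\big[\phi_r(\rho_{jl}')-\phi_r(\rho_{jl})\big]u_l^{\otimes r}+\sum_l(\omega_l'-\omega_l)\phi_r(\rho_{jl})u_l^{\otimes r}.$$

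By Cauchy–Schwarz, the first sum has norm at most $C|b|\sqrt{n/\gamma}\le C/\sqrt B$.

For the second sum, consider the matrix $(\sqrt{\omega_l'\omega_{l'}'}\,\rho_{ll'}^r)$. By (15), it is the Schur product of a positive semidefinite matrix of operator norm at most $2/\gamma$ with one whose diagonal is at most $1$. Its operator norm is thus at most $2/\gamma$. As $\phi_r$ is 1-Lipschitz, (15) bounds the second sum by

$$\Big(\frac2\gamma\sum_l\omega_l'(\rho_{jl}'-\rho_{jl})^2\Big)^{1/2}\le\frac{2|Eu_j|}\gamma+\frac C{\sqrt B}.$$

The third sum has norm at most $\sum_l|\omega_l'-\omega_l||\langle u_j,u_l\rangle|$.

Let $\bar s_j=\min\{s_j,3s_0\}$, and note that $B^{-1/2}+\gamma s_0\le C\sqrt\tau$. Expanding $E$ in its eigenbasis, we find vectors $y_q$ that do not depend on $j$ and satisfy

$$|\bar s_j-\bar s_j'|\le\sum_q|\langle u_j,y_q\rangle|+C\sqrt\tau,\qquad\sum_q|y_q|\le13.$$

In particular $|\bar s_j-\bar s_j'|\le C$. A positive final weight in either run requires a score below $2s_0$ in that run, so (C.iv) follows.

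It also follows that $|\pi_j-\pi_j'|\le CL\pi_j|\bar s_j-\bar s_j'|/s_0$. Since $\omega_j\pi_j=\omega_j-\nu_j$, inequality (16) gives

$$\|\nu-\nu'\|_1\le\|\omega-\omega'\|_1+\sum_j\omega_j|\pi_j-\pi_j'|\le2+\frac CL+\frac{CLk\sqrt\tau}{s_0}\le2+\frac CL.$$

This proves (C.ii) and completes the proof of Lemma 3. ∎

## 8 Proofs for the release step

### 8.1 Proof of Lemma 4

We move the noise along a flow that compensates for the change of weights. Let $\Delta=\nu'-\nu$, and define

$$V(g)=c\sum_j\Delta_jW(\langle g,\bar u_j\rangle)\bar u_j.$$

This field is smooth, bounded and Lipschitz. For $\theta\in[0,1]$, let $G_\theta$ solve $\frac{d}{d\theta}G_\theta=-V(G_\theta)$ with $G_0=G$.

*The flow barely distorts the Gaussian law.* Let $\varphi$ be the standard Gaussian density, and write $t_j=\langle G_\theta,\bar u_j\rangle$. By Liouville's formula and $|\bar u_j|=1$,

$$\frac d{d\theta}\log\Big(\varphi(G_\theta)\det\frac{\partial G_\theta}{\partial G}\Big)=\langle G_\theta,V(G_\theta)\rangle-\operatorname{div}V(G_\theta)=c\sum_j\Delta_j\big(t_jW(t_j)-W'(t_j)\big).$$

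By (8) and (C.ii), the absolute value of this is at most $c(2+\eta)\sqrt{\pi(1+\eta^2)/2}\le(1-2\eta)\varepsilon$. Thus

$$G_\theta\approx_{(1-2\eta)\varepsilon,\,0}G\qquad\text{for all }\theta\in[0,1].\tag{17}$$

*The flow nearly fixes the output.* Differentiate $F_{\nu+\theta\Delta}(G_\theta)$ in $\theta$. The derivative of the term $Z$ cancels the derivative of the weights, which leaves

$$\frac d{d\theta}F_{\nu+\theta\Delta}(G_\theta)=-c^2\sum_j\Delta_jW(t_j)Y_j,\qquad Y_j=\sum_l(\nu_l+\theta\Delta_l)\langle\bar u_j,\bar u_l\rangle W'(t_l)u_l.$$

Compare $Y_j$ with $Y_j^0=\sum_l\omega_l\rho_{jl}W'(t_l)u_l$. The term $l=j$ and the weights $\theta\Delta$ contribute at most $C$ to the difference. By (16), the weights $\omega-\nu$ contribute at most $Ck\sqrt\tau$. So $|Y_j-Y_j^0|\le s_0$.

Apply Lemma 2 to $Y_j^0$ with $f=W'$ and $\alpha_l=\omega_l\rho_{jl}$. Since $W'$ is odd, $\mathbb Ef=0$ and only even $r$ contribute. By (17), evaluating at $G_\theta$ instead of $G$ costs a constant factor. Whenever $\Delta_j\ne0$, condition (C.iv) then gives

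$$\|Y_j^0\|_{(L)}\le CL^{R/2}(\gamma^{-1/2}+s_j)\le CL^{R/2}s_0.$$

Integrating over $\theta$ and using Minkowski's inequality,

$$\|F_{\nu'}(G_1)-F_\nu(G)\|_{(L)}\le C\varepsilon^2L^{R/2}s_0\le C\varepsilon/L.$$

Markov's inequality and Lemma 1(a) now give $F_\nu(G)+\eta Z'\approx_{C\varepsilon/\sqrt L,\,2e^{-L}}F_{\nu'}(G_1)+\eta Z'$. Finally, (17) lets us replace $G_1$ by $G$. ∎

### 8.2 Proof of Lemma 5

The vector $nc\tilde\mu'$ is a function of $(\Omega^{-1/2}Z,\ \Omega^{1/2}Z',\ \xi)$. By Lemma 1(b), we may replace this triple by $(Z,Z',\xi)$ at cost $(C\gamma L,Ce^{-L})$, and $\gamma L\le\varepsilon/\sqrt L$. The result is

$$ncb+c\sum_j\nu_j'W(t_j')(u_j-b)+\Omega Z+\eta Z',\qquad t_j'=\langle Z,u_j-b\rangle+\sqrt{1-|u_j'|^2}\,\xi_j.$$

With $t_j=\langle G,\bar u_j\rangle$, this vector differs from $F_{\nu'}(G)+\eta Z'$ by

$$(\Omega-I)Z+c\Big(n-\sum_j\nu_j'W(t_j')\Big)b+c\sum_j\nu_j'\big(W(t_j')-W(t_j)\big)u_j.\tag{18}$$

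By Lemma 1(a), it suffices to bound each term by $C\varepsilon/L$ outside probability $Ce^{-L}$.

By (15), the sum $\sum_j\nu_j'W(t_j)$ is $C\sqrt{n/\gamma}$-Lipschitz in $G$. Gaussian concentration therefore gives, outside probability $Ce^{-L}$,

$$|(\Omega-I)Z|\le C\gamma\sqrt L,\qquad|\langle Z,b\rangle|\le C\sqrt L/n,\qquad\max_j|\xi_j|\le C\sqrt L,$$

and $|\sum_j\nu_j'(W(t_j)-1)|\le C\sqrt{Ln/\gamma}$. This handles the first term of (18).

By (7) and (15), on the same event,

$$|t_j'-t_j|\le C\sqrt L\,\big(|u_j^TEu_j|+1/n\big).$$

Hence $\sum_j\nu_j'|t_j'-t_j|\le C\sqrt L$. Since $n-\|\nu'\|_1\le k+3$, the second term of (18) has norm at most $C\varepsilon(k/n+\sqrt{L/B})\le C\varepsilon/L$.

For the third term we need a third moment bound. Fix a unit vector $y$, and let $v$ be $\nu'$ restricted to the indices with $\langle u_j,y\rangle^2>6\tau$. Then (16) gives $6\tau\|v\|_1^2\le\|v\|_1+3\tau\|v\|_1^2$, so $\|v\|_1\le1/(3\tau)$. Together with (15), this yields

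$$\sum_j\nu_j'|\langle u_j,y\rangle|^3\le\frac{2\sqrt{6\tau}}\gamma+\frac1{3\tau}\le\frac{C\sqrt\tau}\gamma.$$

Expanding $E$ in its eigenbasis and applying Hölder's inequality, we get $\sum_j\nu_j'|u_j^TEu_j||\langle u_j,y\rangle|\le C\sqrt\tau$. Also $\frac1n\sum_j\nu_j'|\langle u_j,y\rangle|\le C/\sqrt B$. Taking the supremum over $y$ bounds the third term of (18) by $C\varepsilon\sqrt{L\tau}\le C\varepsilon/L$. ∎

## 9 Discussion

For Gaussian data, the cost of not knowing the covariance changes abruptly near $n=d/\varepsilon$. Above that size, in the regimes of Corollary 2, it does not affect even the leading constant. Below it, the error becomes exponentially large.

The results have clear limits. The powers of $L$ in (5) are large, so (2) is an asymptotic statement and not a practical prescription. STEINMEAN is also slower than the estimators of [DHK] and [BHS], and it does not cover heavy tails or choose $B$ from the data. We have not determined the constant near the transitions $n\asymp d/\varepsilon$ and $n\asymp d/\varepsilon^2$. It also remains open whether the rate of Theorem 3 can be attained in polynomial time.
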